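\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\rx}{\mathbf{x}}
\newcommand{\ry}{\mathrm{y}}
\newcommand{\Urob}{\Upsilon^+_{\mathrm{rob}}}
\newcommand{\Uprob}{\Upsilon^+_{\mathrm{prob}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Why Is Probabilistic Robust Accuracy Bounded?\\ A Two-Point Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic robustness allows a classifier to change its prediction on a fraction $\kappa$ of the perturbations of an input. Zhang and Sun bound the accuracy achievable under this requirement by the best deterministic robust accuracy in a smaller vicinity. Their argument analyses the structure of an optimal classifier. We give a two-step proof that needs no such analysis. First, probabilistically robust inputs with different labels are far apart, because their vicinities overlap in mass at most $2\kappa$. Second, labelling each point by the nearest class of such inputs gives a deterministically robust classifier. This proves the inequality with no loss of radius, for any number of classes, any norm and any perturbation density. The original theorem also quotes a closed form for the bound. We show by a one-dimensional example that this closed form is false, and we prove an exact expression in its place.
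\end{abstract}

\section{Introduction}

A neural network that labels an input correctly can often be misled by a perturbation too small to notice~\cite{szegedy}. Deterministic robustness rules this out by requiring the prediction to be constant on a whole vicinity of the input. Probabilistic robustness~\cite{robey} requires less: a random perturbation may change the prediction, provided that this happens with probability at most $\kappa$.

Zhang and Sun~\cite{zs} ask how much accuracy the relaxation can recover. Their main result, Theorem~3.7, says that probabilistic robust accuracy never exceeds the optimal deterministic robust accuracy in a smaller vicinity. For uniform noise on an $L^\infty$ ball of radius $\epsilon$ in $\R^n$, the smaller radius is $\epsilon(1-(2\kappa)^{1/n})$. To get there, they take an optimal classifier and argue that it agrees with a vote over its own predictions. They then bound the change in the vote under a shift, invert that bound using quasiconcavity of the noise, and optimise the direction of the shift. We know of no other proof of the full statement. Is any of this structure needed?

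We show that it is not. The inequality follows from two familiar tools, Le Cam's two-point inequality~\cite{tsybakov} and the nearest-set classifier of Yang et al.~\cite{closer}. The point is to apply them to the inputs at which a given classifier is probabilistically robust, and to \emph{discard its predictions everywhere else}. Each tool then takes one displayed line, and Lebesgue's density theorem disposes of ties. Optimality, voting, quasiconcavity and the search for a worst direction all drop out.

One part of the printed theorem cannot be proved. Its second line, quoted from~\cite{cav}, equates the bound with an expectation under a convolved distribution. We give an example in which this expectation is $2/3$, although a classifier has probabilistic robust accuracy $3/4$. We therefore prove the inequality in full (Theorem~\ref{thm:main}) and replace the second line by a correct identity (Theorem~\ref{thm:value}). The same example shows that an optimal classifier need not itself be deterministically robust where it is probabilistically robust. Passing to a new classifier thus also repairs a gap in the original argument.

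\section{Preliminary and Problem Definition}

We fix the two notions of robustness, recall the bound of~\cite{zs}, and state what is to be proved.

\subsection{Robustness in Classification}

A classifier is a Borel map $h:\R^n\to\{0,\dots,K-1\}$. An example $(\rx,\ry)$ is drawn from a distribution $D$. As in~\cite{zs}, the input $\rx$ has a density, and we write $p_k$ for the joint density of the input and the label $k$. Fix a norm on $\R^n$. Let $\V_r(x)$ be the \emph{closed} ball of radius $r$ about $x$, and let $d(x,A)=\inf_{a\in A}\norm{x-a}$, with $d(x,\emptyset)=\infty$.

\paragraph{Deterministic Robustness}
The deterministic robust accuracy at radius $r>0$ is
\begin{equation}\label{eq:rob}
\Urob(D,h,\V_r)=P\big(h(t)=\ry\text{ for all }t\in\V_r(\rx)\big).
\end{equation}
Appendix~\ref{app:meas} checks that this event is measurable.

\paragraph{Probabilistic Robustness}
Let $v$ be a probability density on $\R^n$, let $\mathcal V(x)$ be the distribution with density $t\mapsto v(t-x)$, and let $0\le\kappa<1/2$. We call $h$ \emph{consistent} at $x$ if $P_{t\sim\mathcal V(x)}(h(t)\ne h(x))\le\kappa$. The probabilistic robust accuracy is
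\begin{equation}
\Uprob(D,h,\mathcal V,\kappa)=P\big(h(\rx)=\ry\text{ and $h$ is consistent at }\rx\big).
\end{equation}
In~\cite{zs}, $v$ is also even and quasiconcave. We assume neither. The \emph{overlap} of two vicinities whose centres differ by $z$ is
\begin{equation}\label{eq:overlap}
\omega(z)=\int\min\{v(t),v(t-z)\}\,dt=1-\frac12\int|v(t)-v(t-z)|\,dt .
\end{equation}
It is continuous, equals $1$ at the origin, and tends to $0$ at infinity.

\subsection{The Upper Bound of Zhang and Sun}

The inequality of~\cite[Theorem~3.7]{zs} is
\begin{equation}\label{eq:goal}
\Uprob(D,h,\mathcal V,\kappa)\le\max_g\Urob(D,g,\V_r),
\end{equation}
where $\V_r$ is the smaller vicinity, written $\V^{\downarrow\kappa}$ there. Its radius is specified in two settings. If $v$ is uniform on the $L^\infty$ ball of radius $\epsilon$, then \cite[Corollary~3.6]{zs} gives the $L^\infty$ radius
\begin{equation}\label{eq:runif}
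r=\epsilon\big(1-(2\kappa)^{1/n}\big).
\end{equation}
For general $v$, \cite[Theorem~3.4 and Appendix~B.4]{zs} gives the Euclidean radius at which the function $\phi\mapsto1-\min_{\norm z_2=\phi}\omega(z)$ reaches $1/2-\kappa$, that is,
\begin{equation}\label{eq:rgen}
r=\min\big\{\norm z_2:\ 1-\omega(z)\ge\tfrac12-\kappa\big\}.
\end{equation}

Let $w$ be the uniform density on $\V_r(0)$, and let $D*w$ have joint densities $p_k*w$. The second line of the theorem asserts that the maximum in~\eqref{eq:goal} equals
\begin{equation}\label{eq:printed}
\operatorname{E}_{(\rx,\ry)\sim D*w}\Big[\max_k p(\ry=k\mid\rx)\,\mathbf 1_{\rx\notin\mathbb K}\Big].
\end{equation}
Here $\mathbb K$ is the set on which the posterior of $\lceil D\rceil*w$ is not concentrated on one class, and $\lceil\cdot\rceil$ gives each input its most likely label. Equation~(4) of~\cite{zs} defines $\mathbb K$ through $\lceil D*w\rceil*w$ instead. Our counterexample covers both readings.

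\subsection{Problem Definition}

Our task is to prove~\eqref{eq:goal} for every $D$ and $h$, at the radii~\eqref{eq:runif} and~\eqref{eq:rgen}, and to determine its right-hand side.

\section{Method}

We first separate the consistent inputs of different classes. We then build a deterministically robust classifier from them.

\subsection{Separation of Consistent Inputs}

Call a radius $r\in(0,\infty)$ \emph{admissible} if
\[
\norm z<2r\quad\Longrightarrow\quad\omega(z)>2\kappa .
\]

\begin{lemma}\label{lem:sep}
Let $r$ be admissible. If $h$ is consistent at $x$ and at $x'$, and $h(x)\ne h(x')$, then $\norm{x-x'}\ge2r$.
\end{lemma}

\begin{proof}
Every $t$ satisfies $h(t)\ne h(x)$ or $h(t)\ne h(x')$. Hence
\[
\omega(x'-x)=\int\min\{v(t-x),v(t-x')\}\,dt
\le\int_{h\ne h(x)}v(t-x)\,dt+\int_{h\ne h(x')}v(t-x')\,dt\le2\kappa .\qedhere
\]
\end{proof}

Intuitively, each shared neighbour counts against one of the two inputs, and each input can afford only $\kappa$. The next lemma shows that admissibility covers both settings of~\cite{zs}.

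\begin{lemma}\label{lem:radii}
In any norm, the radius~\eqref{eq:runif} is admissible when $v$ is uniform on $\V_\epsilon(0)$. In the Euclidean norm, the radius~\eqref{eq:rgen} is admissible for every $v$.
\end{lemma}

\begin{proof}
Let $\norm z<2r$. In the first case, $\V_\epsilon(0)$ and $\V_\epsilon(z)$ both contain the ball of radius $\epsilon-\norm z/2$ about $z/2$. Comparing volumes gives $\omega(z)>(1-r/\epsilon)^n=2\kappa$. In the second case, the triangle inequality in~\eqref{eq:overlap} gives $1-\omega(z)\le2\big(1-\omega(z/2)\big)<1-2\kappa$.
\end{proof}

\subsection{Deterministic Robustness from Separation}

If vicinities were open, we would already be done. By Lemma~\ref{lem:sep}, open balls of radius $r$ about consistent inputs of different classes are disjoint, so each ball can be given the label of its centre. Closed balls may touch. A classical observation~\cite{erdos} shows that this affects only a null set of centres.

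\begin{lemma}\label{lem:null}
For any $A\subseteq\R^n$ and $0<\rho<\infty$, the closed set $S=\{x:d(x,A)=\rho\}$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Let $x\in S$, and choose $a$ in the closure of $A$ with $\norm{x-a}=\rho$. For $0<s<\rho$, consider the open ball of radius $s$ about $x+\frac s\rho(a-x)$. Its points are closer than $\rho$ to $a$, so it misses $S$. It also lies in $\V_{2s}(x)$. Thus $S$ fills at most a fraction $1-2^{-n}$ of $\V_{2s}(x)$. By Lebesgue's density theorem, this fraction tends to $1$ as $s\to0$ for almost every $x\in S$. Hence $S$ is null.
\end{proof}

\begin{theorem}\label{thm:main}
Let $r$ be admissible, for instance one of the radii in Lemma~\ref{lem:radii}. For every classifier $h$ there is a classifier $g$ such that $g$ equals $h(x)$ throughout $\V_r(x)$, for almost every $x$ at which $h$ is consistent. Consequently, for every $D$ with a density,
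\[
\Uprob(D,h,\mathcal V,\kappa)\le\Urob(D,g,\V_r).
\]
\end{theorem}

\begin{proof}
Let $A_k$ be the set of inputs at which $h$ is consistent and predicts $k$. Let $g(t)$ be the least $k$ that minimises $d(t,A_k)$. This map is Borel, since each distance function is continuous or identically infinite.

Take $x\in A_k$. Lemma~\ref{lem:sep} gives $d(x,A_j)\ge2r$ for all $j\ne k$. By Lemma~\ref{lem:null}, these inequalities are strict unless $x$ lies in a null set. When they are strict, every $t\in\V_r(x)$ satisfies
\[
d(t,A_k)\le r<d(x,A_j)-r\le d(t,A_j)\qquad(j\ne k),
\]
so $g(t)=k$. Finally, $\Uprob(D,h,\mathcal V,\kappa)=P(\rx\in A_{\ry})$, and $\rx$ almost surely avoids the null set.
\end{proof}

This completes the proof of the inequality. Intuitively, $g$ keeps the predictions of $h$ that count towards probabilistic robust accuracy, and redraws the decision boundary halfway between them.

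It remains to check that the maximum in~\eqref{eq:goal} is attained, and to give its value. Call Borel sets $A_0,\dots,A_{K-1}$ \emph{separated} if points from different sets are always at distance at least $2r$. The expression below is the one that defines the $r$-optimal classifier of~\cite{nonparam}.

\begin{theorem}\label{thm:value}
For every $D$ with a density and every $r>0$,
\begin{equation}\label{eq:value}
\max_g\Urob(D,g,\V_r)
=\max_{(A_k)\text{ separated}}\ \sum_k\int_{A_k}p_k
\ \le\ \operatorname{E}_{(\rx,\ry)\sim D*w}\Big[\max_kp(\ry=k\mid\rx)\Big],
\end{equation}
and the maxima over $g$ and over $(A_k)$ are attained.
\end{theorem}

The proof is in Appendix~\ref{app:value}. The last term of~\eqref{eq:value} is~\eqref{eq:printed} without its indicator. In particular, for admissible $r$, the Bayes error of $D*w$ is a valid lower bound on the probabilistic robust error of every classifier.

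\section{Examples}

We now use exactly solvable examples to see whether more could have been claimed. The proofs above do not depend on this section.

\paragraph{Setup}
Take $n=1$, $\kappa=1/4$ and $v$ uniform on $[-2,2]$. Both~\eqref{eq:runif} and~\eqref{eq:rgen} give $r=1$. Let $\rx$ have density $|x|/4$ on $[-2,2]$, and let $\ry=\mathbf 1_{\rx>0}$. The classifier $h(x)=\mathbf 1_{x>0}$ is always correct, and it is consistent exactly when $|x|\ge1$. Therefore
\[
\Uprob(D,h,\mathcal V,\kappa)=P(|\rx|\ge1)=3/4 .
\]
The maximum in~\eqref{eq:value} is also $3/4$. To see this, we may assume $A_0\subseteq[-2,0]$ and $A_1\subseteq[0,2]$. If either set is empty, mass at least $1/2$ is lost. Otherwise they leave a gap $(-a,b)$ with $a,b\ge0$ and $a+b\ge2$, whose mass is $(a^2+b^2)/8\ge1/4$. Hence $h$ is optimal and~\eqref{eq:goal} holds with equality.

\paragraph{Is the printed closed form an upper bound?}
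No. Both $\lceil D\rceil$ and $\lceil D*w\rceil$ label inputs by their sign, and both have positive density almost everywhere on $(-2,2)$. So $\mathbb K=(-1,1)$ under either reading. Outside $\mathbb K$, the posterior of $D*w$ is concentrated on one class. With $\mathbf u$ uniform on $[-1,1]$ and independent of $\rx$, expression~\eqref{eq:printed} is therefore
\[
P(|\rx+\mathbf u|\ge1)=\operatorname E\frac{|\rx|}2=\int_{-2}^2\frac{x^2}8\,dx=\frac23<\frac34 .
\]
It neither equals the maximum in~\eqref{eq:goal} nor bounds probabilistic robust accuracy.

\paragraph{Can we always take $g=h$ when $h$ is optimal?}
No. Let $h'$ be $h$ with its labels flipped on $(-\frac12,\frac12)$. For $1\le|x|\le2$, the prediction $h'(x)$ is correct, and a perturbation changes it with probability $\frac14\max\{\frac12,2-|x|\}\le\frac14$. So $h'$ is optimal too. At $x=5/4$ this probability is $3/16<\kappa$. Yet $h'(2/5)=0\ne h'(5/4)$, and these points are less than $r$ apart. Moreover, the vote at $2/5$ favours label $1$, with share $3/5$. Thus Theorems~3.2 and~3.4 of~\cite{zs}, which concern every optimal classifier, fail as stated. The first assertion of our Theorem~\ref{thm:main} is a valid substitute for the latter.

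\paragraph{Is the density of $D$ needed?}
Only for closed vicinities. In the setup above, replace $D$ by equal atoms at $-1$ and $1$, with labels $0$ and $1$. Then $h$ has probabilistic robust accuracy $1$. Both closed vicinities contain the origin, so deterministic robust accuracy is at most $1/2$. For open vicinities, the argument before Lemma~\ref{lem:null} applies to every distribution.

\paragraph{Can the $L^\infty$ radius be increased?}
No, for any $n$ and $\kappa$. Let $r$ be as in~\eqref{eq:runif} and let $\rho>r$. Take equally likely classes, with class $1$ uniform on $C=[r,\rho]^n$ and class $0$ uniform on $-C$. The $\rho$-vicinity of every data point contains the origin, so $\Urob(D,g,\V_\rho)\le1/2$ for all $g$.

The $\epsilon$-vicinities of points of $C$ lie in $Q=[r-\epsilon,\rho+\epsilon]^n$. Predict $1$ on $Q\setminus(-Q)$, predict $0$ on $(-Q)\setminus Q$, and predict $\mathbf 1_{t_1+\dots+t_n>0}$ at all other $t$. This classifier is correct on $\pm C$. The cube $Q\cap(-Q)$ has volume $(2\epsilon-2r)^n=2\kappa(2\epsilon)^n$, and each label occupies half of it. So the classifier is also consistent on $\pm C$, and its probabilistic robust accuracy is $1$.

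\section{Related Work}

The bound~\eqref{eq:goal} and its radii are due to Zhang and Sun~\cite{zs}, who build on their study of deterministic robustness~\cite{cav}. The overlap threshold $2\kappa$ already occurs in their calculation for two cubes~\cite[Appendix~B.8]{zs}. There it serves to locate the nearest adversarial example of an optimal classifier. We use it only to separate consistent inputs, and in this form it is Le Cam's bound on the two errors of a test~\cite[Chapter~2]{tsybakov}. The nearest-set classifier comes from Yang et al.~\cite{closer}, who assume that the data are separated. Descriptions of optimal robust accuracy by separated sets appear in~\cite{nonparam,pydi}, and the existence of optimal robust classifiers is studied in~\cite{awasthi}. For probabilistic robustness, existence is more delicate~\cite{bungert}, which is another reason to avoid optimal classifiers.

Smoothing~\cite{cohen} is the usual way to turn stability under noise into a deterministic guarantee. For a vote over the original cube, the tight certificate of Lee et al.~\cite[Proposition~1]{lee} has radius $2\epsilon(1-(1/2+\kappa)^{1/n})$. By strict concavity of $s\mapsto s^{1/n}$, this is smaller than~\eqref{eq:runif} whenever $n\ge2$. Ashtiani, Pathak and Urner~\cite[Section~5]{ashtiani} vote over a smaller ball. For uniform noise on a Euclidean ball and $0<\kappa<1/3$, their lemma gives the radius $\epsilon(1-(3\kappa)^{1/n})$, and adjusting its constant gives any radius strictly below~\eqref{eq:runif}. That argument compares the volumes of nested balls, whereas Lemma~\ref{lem:sep} applies to every perturbation density.

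\section{Conclusion}

Probabilistic robust accuracy is bounded because consistent inputs of different classes cannot be close together. This fact and the nearest-set classifier give the inequality of Zhang and Sun at its full radius, under weaker assumptions on the noise. The value of the bound is the largest mass that separated sets can capture, which can differ from the closed form originally printed.

\paragraph{Limitation}
The classifier $g$ is a device of the proof, and we give no efficient way to evaluate it. The exact expression in~\eqref{eq:value} requires an optimisation over sets as well as knowledge of $D$. We have not recomputed the numerical bounds reported in~\cite{zs}.

\appendix
\section{Remaining Proofs}

\subsection{Measurability}\label{app:meas}

The map $x\mapsto\int_{h\ne k}v(t-x)\,dt$ is continuous, so the consistent inputs of each class form a Borel set. For a classifier $g$, let $R_k=\{x:g=k\text{ throughout }\V_r(x)\}$ and $B=\{g\ne k\}$. Then
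\[
\{x:d(x,B)>r\}\subseteq R_k\subseteq\{x:d(x,B)\ge r\}.
\]
The outer sets are Borel and differ by a null set (Lemma~\ref{lem:null}). So $R_k$ is Lebesgue measurable, and~\eqref{eq:rob} equals $\sum_k\int_{R_k}p_k$.

\subsection{Proof of Theorem~\ref{thm:value}}\label{app:value}

\begin{proof}
Call $\sum_k\int_{A_k}p_k$ the mass of a family $(A_k)$, and let $M$ be the supremum of the masses of separated families.

We first show that $M$ is attained. Take separated families $(A_k^m)$ whose masses tend to $M$. The functions $\min\{1,d(\cdot,A_k^m)\}$ are bounded and $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, we may pass to a subsequence along which they converge pointwise to continuous functions $f_k$. Put $A_k=\{f_k=0\}$. Each point of $A_k$ is a limit of points $x^m\in A_k^m$, so $(A_k)$ is separated. Each point outside $A_k$ lies outside $A_k^m$ for all large $m$, so $\int_{A_k^m\setminus A_k}p_k\to0$ by dominated convergence. Hence $(A_k)$ has mass $M$.

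The construction in Theorem~\ref{thm:main} uses only that the sets are separated. Applied to this family, it gives a classifier with deterministic robust accuracy at least $M$. Conversely, let $g$ be any classifier. Points of $R_j$ and $R_k$ with $j\ne k$ are more than $2r$ apart, since otherwise their midpoint would have both labels. The closures of the $R_k$ are therefore separated, and $\Urob(D,g,\V_r)\le M$. This proves the equality and the attainment of both maxima.

Finally, let $\mathbf u$ have density $w$, independently of $(\rx,\ry)$. Since $\rx+\mathbf u\in\V_r(\rx)$,
\[
\Urob(D,g,\V_r)\le P\big(g(\rx+\mathbf u)=\ry\big)=\sum_k\int_{g=k}p_k*w\le\int\max_k\,(p_k*w).
\]
The last integral is the expectation in~\eqref{eq:value}.
\end{proof}

\end{document}
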